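# Reasoning about Cyclic Beliefs: One Binary Feedback Edge Is Enough for Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Network of Influence Diagrams (NID) whose belief graph is acyclic can be solved one block at a time. This paper asks what happens when one edge, reporting one binary decision, is allowed to close cycles. Only a single number is then fed back, and one might hope to find it by bisection. We show that this works when the game inside every block is competitive, a condition that covers zero-sum and single-agent blocks. It fails as soon as agents coordinate. If one block is an $m\times m$ pure coordination game, with $m$ part of the input, and all other blocks are binary single-agent decisions, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete. If many coordination blocks are allowed but each is $2\times2$, the problem is UEOPL-hard even at constant accuracy. The results concern two agents who never self-model. In the hard networks, fixing the strategy on the one edge leaves a problem that is solved in a single pass.

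**Categories and Subject Descriptors:** I.2 [Computing Methodologies]: Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Game theory, Cyclic beliefs, Complexity of equilibria

## 1. INTRODUCTION

An agent that models its opponent may find that the opponent is modeling it in return. The NID language of Gal and Pfeffer [10, 11] describes such reasoning by a graph whose nodes, called blocks, are mental models. When the graph is acyclic, their algorithm solves each block and passes the resulting strategies upward. When it is cyclic, they merge each strongly connected component into one game, or else guess the supports of the strategies. Neither method benefits from a graph that is very nearly acyclic.

It is natural to ask how far the block-by-block method can be extended. The smallest extension allows one extra edge, through which one agent consults one binary decision of another. We could guess the probability $t$ of that decision, solve the acyclic remainder, and compare the resulting probability with $t$. This is a fixed point problem in one dimension, which suggests bisection. We make the setting precise in Section 2. In Section 3 we show that bisection does succeed when every block is competitive.

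Our main results say that, under standard complexity assumptions, no efficient method succeeds in general. The obstacle is coordination. A coordination game has several equilibria, and these appear and vanish in pairs as its payoffs move. We show that one number can steer such a game through exponentially many of these events, selecting the pair that vanishes each time. Sections 4 and 5 develop the construction, and Section 6 proves the two lower bounds. The table lists the results for finding an $\varepsilon$-equilibrium.

| Binary feedback edges | Blocks | $\varepsilon$ | Result |
|---|---|---|---|
| one | all competitive | given in binary | polynomial time (Theorem 1) |
| two | binary single-agent | $10^{-5}$ | PPAD-complete (Theorem 2) |
| **one** | binary single-agent, and **one** $m\times m$ coordination block | $1/(675m^7)$ | **PPAD-complete** (Theorem 3) |
| **one** | binary single-agent, and $2\times2$ coordination blocks | $10^{-5}$ | **UEOPL-hard** (Theorem 4) |

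The first two rows adapt known ideas, and serve to locate the boundary. For the last row we do not know whether PPAD-hardness holds.

### 1.1 Fixed Points in Few Dimensions

PPAD [18] captures the complexity of Nash equilibrium [4]. Its subclass UEOPL [7] contains the problem of solving simple stochastic games, and is hard under cryptographic assumptions [14]. Rubinstein [19] proved constant-accuracy PPAD-hardness for two-player Bayesian games, and hence for general NIDs. Hardness is also known at large constant accuracy [5] and on tree-shaped interaction graphs [6]. These results do not limit the amount of feedback.

The closest earlier work draws a line between one dimension and two. Fixed points in the plane are PPAD-hard [3], even for piecewise linear circuits, as Mehta [17] showed in her work on constant-rank games. In contrast, Adsul et al. [1] solve rank-1 games by binary search over a one-parameter family of zero-sum games. Theorem 1 uses their idea. Theorem 3 shows that one parameter is already as hard as any number of them when the parameterized game is the identity matrix, with payoff offsets supplied by an acyclic network. We know of no earlier hardness result with scalar feedback and an easily solved remainder.

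Two other lines of work are related. Following a prescribed homotopy path of equilibria is PSPACE-complete [12], but here any equilibrium is accepted. Networks of coordination games are CLS-complete [2], but our coordination blocks have no direct links to each other, and Theorem 3 needs just one.

## 2. NID SYNTAX AND EQUILIBRIA

We need only a small fragment of the language. There are two agents, $A$ and $B$. Each has one decision, with no informational parents, and each takes its own decision at every block. Thus best-response and actually-played strategies coincide.

For an agent $\alpha$ with opponent $\beta$, a block $K$ specifies three things:

- a finite action set $C_\alpha^K$;
- a distribution $\mu_\alpha^K$ over blocks, which is the distribution of the variable $\mathrm{Mod}[\alpha,D_\beta]$;
- for each $L$ in its support, a utility table $u_\alpha^{K,L}:C_\alpha^K\times C_\beta^L\to[0,1]$.

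All numbers are rational. Utilities may depend on the Mod variable, as in [10]. Action sets vary between blocks in the hard instances of Theorem 3, where one block has more than two actions. One can avoid this by giving that block's decisions to two further agents, which changes no equation.

A profile gives a mixed strategy $\Phi_\alpha^K$ for every agent and block. The expected utility of action $a$ is

$$v_\alpha^K(a)=\sum_L\mu_\alpha^K(L)\sum_b\Phi_\beta^L(b)\,u_\alpha^{K,L}(a,b).$$

The profile is an *$\varepsilon$-equilibrium* if, for all $\alpha$ and $K$,

$$\sum_a\Phi_\alpha^K(a)\,v_\alpha^K(a)\ \ge\ \max_a v_\alpha^K(a)-\varepsilon .$$

For $\varepsilon=0$ these are the equilibrium conditions of [10]. They describe a polymatrix game whose players are the pairs $(\alpha,K)$, so finding an $\varepsilon$-equilibrium is in PPAD [4].

### 2.1 Feedback Edges

The NID graph has an edge from $K$ to $L\ne K$, labeled by $\beta$'s decision, whenever $\mu_\alpha^K(L)>0$. The edge is *binary* if $|C_\beta^L|=2$. A NID has *$f$ binary feedback edges* if deleting at most $f$ binary edges makes its graph acyclic.

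### 2.2 Three Kinds of Block

A block is *single-agent* if one agent, its *owner*, places all of its belief on other blocks, while the other agent has constant utility and models the owner at the block itself.

A block $K$ is an *$m\times m$ coordination block* if both action sets are $[m]=\{1,\dots,m\}$, and $u_\alpha^{K,K}(a,b)$ is 1 for $a=b$ and 0 otherwise, for both agents.

Let $M_\alpha=\mu_\alpha^K(K)\,u_\alpha^{K,K}$ be the part of $\alpha$'s utility that is internal to $K$. The block is *competitive* if there are $\rho_A,\rho_B\ge0$, not both zero, such that

$$\rho_AM_A(a,b)+\rho_BM_B(b,a)$$

is a function of $a$ plus a function of $b$. Single-agent blocks and blocks with a zero-sum internal game are competitive.

For a $2\times2$ block, put $d_\alpha=M_\alpha(1,1)+M_\alpha(2,2)-M_\alpha(1,2)-M_\alpha(2,1)$. The block is competitive exactly when $d_Ad_B\le0$. Otherwise its internal game is pure coordination, up to renaming actions, scaling, and terms that depend on one action.

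As a running example, suppose that the agents want to meet at one of two cafés. Each gains 1 if they do, and $A$ pays a price $c$ for going to café 1. For $0<c<1$ there are three equilibria. In them $A$ is uniformly distributed on $\{1\}$, on $\{2\}$, or on $\{1,2\}$. When $c$ reaches 1, the equilibria $\{1\}$ and $\{1,2\}$ are joined by a segment of equilibria. Beyond that price both are gone, while $\{2\}$ has been unaffected throughout.

## 3. COMPUTING EQUILIBRIA

Bisection needs a way of solving the acyclic remainder that depends continuously on the guess. For competitive blocks, smoothing the best responses provides one.

**THEOREM 1.** *In a NID with one binary feedback edge and only competitive blocks, an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Replace the probability reported along the feedback edge by a parameter $t\in[0,1]$. The *smoothed response* to a utility vector $v$ is the distribution $p$ that maximizes $\langle p,v\rangle-\frac\varepsilon2\|p\|_2^2$. It is the projection of $v/\varepsilon$ onto the simplex, and it loses at most $\varepsilon/2$ against a best response.

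Process the blocks from the leaves upward. In a block with strategies $p,q$, the utility vectors are $M_Aq+e_A$ and $M_Bp+e_B$. Here $e_A,e_B$ are affine in $t$ and in strategies already computed. If $\rho_B=0$, then $A$'s smoothed response does not depend on $q$, so we compute $p$ and then $q$ by projection. The case $\rho_A=0$ is symmetric.

Otherwise, $z=(p,q)$ is a pair of mutual smoothed responses exactly when $\langle G(z),z'-z\rangle\ge0$ for all strategy pairs $z'$, where

$$G(p,q)=\big(\rho_A(\varepsilon p-M_Aq-e_A),\ \rho_B(\varepsilon q-M_Bp-e_B)\big).$$

A solution exists by Brouwer's theorem. The coordinates of a difference of two distributions sum to zero, so competitiveness cancels the cross terms in

$$\langle G(z)-G(z'),z-z'\rangle=\varepsilon\rho_A\|p-p'\|_2^2+\varepsilon\rho_B\|q-q'\|_2^2 .$$

Hence the solution is unique, and it is Lipschitz in $(e_A,e_B)$ with constant $\max\rho/(\varepsilon\min\rho)$. To find it, minimize $\langle G(z),z\rangle-\nu_A-\nu_B$ over strategy pairs $z$, subject to every coordinate of the $\alpha$-part of $G(z)$ being at least $\nu_\alpha$. The objective is nonnegative, vanishes only at the solution, and is convex on the feasible set. Convex quadratic programs are solvable in polynomial time [16].

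Composing the blocks gives a profile that is $\Lambda$-Lipschitz in $t$, with $\log\Lambda$ polynomial. For the same reason, rounding each block's output to polynomially many bits computes this profile to $\ell_1$ error $\varepsilon/32$ per strategy.

Let $\psi(t)$ be the probability that the profile assigns to the fed-back action. Bisect on the sign of $\psi(t)-t$, stopping when the computed difference has absolute value at most $\varepsilon/16$. Until then the computed signs are correct, so the interval contains a fixed point. We therefore stop within $O(\log(\Lambda/\varepsilon))$ rounds, with $|\psi(t)-t|\le\varepsilon/8$. Each agent's loss is at most $\varepsilon/2$ from smoothing, $\varepsilon/4$ from the feedback error, and $3\varepsilon/32$ from rounding. ∎

## 4. NIDS AND CIRCUITS

We now turn to lower bounds. Fix $m\ge2$ and put

$$Q=2m^2,\qquad \delta=\frac1{15m^3},\qquad \gamma=\frac1{6m},\qquad \varepsilon_m=\frac{\delta^2}{3m}=\frac1{675m^7}.$$

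Note that $\varepsilon_2>10^{-5}$. In Sections 4 and 5, statements about strategies refer to an arbitrary $\varepsilon_m$-equilibrium.

### 4.1 Gates

A *signal* is the probability with which the owner of a single-agent block with actions $\{0,1\}$ plays 1. It *reads* 0 if it is at most $\delta$, reads 1 if it is at least $1-\delta$, and is *unsettled* otherwise. A *completion* of a list of signals keeps the bits of the settled ones and assigns arbitrary bits to the rest. This three-valued view follows Pure-Circuit [5].

A *gate* is such a block, with a threshold $\theta$ and at most five inputs. Each input is the probability that the other agent plays, or does not play, a given action in a given block. The owner's belief is uniform over the input blocks. Action 1 pays 1 if the specified event occurs and 0 otherwise, and action 0 pays $\theta$. If $\bar x$ is the average input, the advantage of action 1 is $\bar x-\theta$. Since $\varepsilon_m/\gamma\le\delta$,

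$$\text{the gate reads 1 if }\bar x\ge\theta+\gamma,\quad\text{and reads 0 if }\bar x\le\theta-\gamma. \tag{1}$$

Threshold $1/2$ gives copy and NOT gates. Thresholds $3/4$ and $1/4$ give AND and OR. Five inputs with threshold $1/2$ give a majority gate, which reads $b$ whenever three inputs read $b$, because $\frac35(1-\delta)\ge\frac12+\gamma$.

A gate can only consult the other agent. We insert copies wherever they are needed to change the owner or to put inputs in distinct blocks. When several gates compare one number with different thresholds, we give them all to the agent that can consult that number directly.

The next lemma is a form of hazard-free evaluation [15]. Its proof is the sampling idea of [4, 5].

**LEMMA 1.** *Given a Boolean circuit $f$ and a list of input signals, one can build in polynomial time an acyclic network of gates with the following property. If at most two inputs are unsettled and $f$ equals $b$ on all completions, then the output reads $b$.*

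*Proof.* For each input $x$ and each $\ell=1,\dots,5$, create a gate $x^{(\ell)}$ with input $x$ and threshold $\ell/6$. If $x$ is settled, all five read the same bit as $x$. In any case at most one is unsettled, by (1) and $\gamma\le1/12$. So for at least three values of $\ell$, the gates $x^{(\ell)}$ spell a completion. Evaluate $f$ on each of the five lists and take the majority. ∎

We say that this network *evaluates* $f$.

### 4.2 A Clock

One signal can select among exponentially many situations, even at constant accuracy. We use the reflected Gray code, whose tolerance of an unsettled bit is familiar from circuit design [9]. The word $\Gamma_0(0)$ is empty, and

$$\Gamma_n(\tau)=\begin{cases}0\,\Gamma_{n-1}(\tau)&0\le\tau<2^{n-1},\\ 1\,\Gamma_{n-1}(2^n-1-\tau)&2^{n-1}\le\tau<2^n.\end{cases}$$

We call $\tau$ a *tick* and identify it with its code word. The conversion takes polynomial time in both directions.

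**LEMMA 2.** *Given a signal $z$, there is an acyclic network of $O(n)$ gates, only one of which consults $z$, with outputs $y_1,\dots,y_n$ as follows. At most one output is unsettled, and the completions are one tick or two consecutive ticks. If $z$ reads 0, the only completion is the first tick. If $z$ reads 1, it is the last tick.*

*Proof.* Let $z_1$ be a copy of $z$. Let $a_i,y_i,b_i$ be gates with input $z_i$ and thresholds $1/4,1/2,3/4$. Let $z_{i+1}=a_i\wedge\neg b_i$. We use induction on $n$, applied to $y_2,\dots,y_n$ and their driving signal $z_2$. The case $n=0$ is trivial.

If $y_1$ is settled, the claim about completions follows, because prefixing a fixed bit to consecutive words of $\Gamma_{n-1}$ gives consecutive words of $\Gamma_n$.

If $y_1$ is unsettled, then $|z_1-1/2|<\gamma$. So $a_1$ reads 1, $b_1$ reads 0, and $z_2$ reads 1. The other outputs then spell the last word of $\Gamma_{n-1}$, and the completions are the ticks $2^{n-1}-1$ and $2^{n-1}$.

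Finally, if $z_1$ reads $b$, then $a_1,y_1,b_1$ all read $b$ and $z_2$ reads 0. The outputs spell $b\,\Gamma_{n-1}(0)$, which is the first tick for $b=0$ and the last for $b=1$. ∎

Two clocks suffice to show that Theorem 1 does not extend to a second edge.

**THEOREM 2.** *Finding a $10^{-5}$-equilibrium is PPAD-complete for NIDs with two binary feedback edges in which every block is binary and single-agent.*

*Proof.* The following problem is PPAD-hard ([5, Remark 3 of the arXiv version], based on [3]). A circuit computes $\lambda:[N]^2\to\{-1,+1\}^2$, with $N$ in binary, such that $\lambda_i(x)=+1$ when $x_i=1$ and $\lambda_i(x)=-1$ when $x_i=N$. We must find points, pairwise within $\ell_\infty$ distance 1, on which each $\lambda_i$ takes both values.

Take $m=2$ and use two clocks with at least $N$ ticks. Tick $\tau$ of clock $i$ denotes $x_i=\min(\tau+1,N)$. Drive clock $i$ by a signal that evaluates "$\lambda_i(x)=+1$". The two edges into the driving signals are the feedback edges.

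If $\lambda_i=+1$ on all completions, then clock $i$ shows only its last tick, where $\lambda_i=-1$. This is a contradiction, and the case $\lambda_i=-1$ is symmetric. So the completions, of which there are at most four, form a solution. ∎

## 5. NIDS AND COORDINATION

With one feedback edge we have one clock. The rest of the search must take place among the equilibria of coordination blocks.

### 5.1 Prices

In the café example, a price made two equilibria vanish. With $m$ cafés there is an equilibrium for every nonempty subset of them. We show that prices can remove exactly the subsets that contain a chosen set $F$, and can remove them in chosen pairs.

A *priced block* is an $m\times m$ coordination block with *control signals* $s_{a,r}$, owned by $B$, for $a\in[m]$ and $1\le r\le Q+1$. Agent $B$ believes that $A$ uses this block. Agent $A$ gives this block probability

$$w=\frac{Q}{Q+m(Q+1)}\ge\frac1{3m},$$

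and gives the block of each control signal probability $w/Q$. When $A$'s Mod variable points to $s_{a,r}$, its utility is 0 if it plays $a$ and $B$ plays 1, and is 1 otherwise.

Let $p$ and $q$ be the strategies of $A$ and $B$. Action $a$ gives $B$ the utility $p_a$. It gives $A$ a constant plus $w(q_a-c_a)$, where

$$c_a=\frac1Q\sum_r s_{a,r}$$

is the *price* of $a$. For any prices, it is an equilibrium for both agents to choose the same cheapest action. Define

$$H=\{a:p_a\ge 1/m-\delta\},\qquad H^+=\{a:p_a>\delta\}.$$

Clearly $\emptyset\ne H\subseteq H^+$.

Given $j\in[m]$ and a nonempty $F\subseteq[m]\setminus\{j\}$, define two integer vectors $h^{\rm lo}\le h^{\rm hi}$ as follows. Both are 0 at $j$. Elsewhere $h^{\rm lo}$ is 1. The vector $h^{\rm hi}$ equals $\lceil(Q+1)/|F|\rceil$ on $F$, and equals 1 outside $F\cup\{j\}$. Write $h(X)=\sum_{a\in X}h_a$. Then

$$F\subseteq X\ \Rightarrow\ h^{\rm hi}(X)\ge Q+1,\qquad F\not\subseteq X\ \Rightarrow\ h^{\rm hi}(X)\le Q-1. \tag{2}$$

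The second implication holds because $(Q+1)/|F|\ge2m$, so that

$$(|F|-1)\Big(\frac{Q+1}{|F|}+1\Big)+m-|F|\ \le\ Q-m .$$

**LEMMA 3.** *Suppose that $|c_a-h_a/Q|\le2\delta$ for all $a$, for some real vector $h$ with $0\le h\le h^{\rm hi}$.*

*(a) If $h\le h^{\rm lo}$, then $H^+=H$.*

*(b) If $h\ge h^{\rm lo}$, then either $H^+=H$, or $F\subseteq H$ and $H^+=H\cup\{j\}$.*

*(c) If $h=h^{\rm hi}$, then $H^+=H$ and $F\not\subseteq H$.*

*Proof.* Measured by the utilities $q_a-c_a$ and $p_a$, each agent loses at most $3m\varepsilon_m=\delta^2$. So an action played with probability above $\delta$ is within $\delta$ of optimal. For $B$, since $\max_ap_a\ge1/m$, this gives

$$q_a\le\delta\quad\text{for all }a\notin H. \tag{3}$$

Let $\lambda=\max_a(q_a-h_a/Q)$. We have $\lambda\ge0$ because $h_j=0$. For $A$, allowing twice for the error $2\delta$ in the prices, we get

$$q_a\ge\lambda+h_a/Q-5\delta\quad\text{for all }a\in H^+. \tag{4}$$

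Summing (4) over $H^+$ yields

$$h(H^+)\le Q+5mQ\delta<Q+1. \tag{5}$$

Now suppose that some $a$ lies in $H^+\setminus H$. By (3) and (4), $\lambda+h_a/Q\le6\delta$. In particular $\lambda\le6\delta$. Using (3) and the definition of $\lambda$,

$$1=\sum_bq_b\le\sum_{b\in H}\Big(\lambda+\frac{h_b}Q\Big)+(m-|H|)\delta\le\frac{h(H)}Q+6m\delta .$$

Since $6mQ\delta=4/5$, we conclude that

$$a\in H^+\setminus H\ \Rightarrow\ h_a<1\ \text{ and }\ h(H)>Q-1. \tag{6}$$

In case (a), $h(H)\le m-1\le Q-1$, so there is no such $a$. In case (b), $h_a<1$ forces $a=j$, and $h(H)>Q-1$ forces $F\subseteq H$ by (2). In case (c), (5) and (2) give $F\not\subseteq H^+$. Hence $F\not\subseteq H$, and (b) gives $H^+=H$. ∎

### 5.2 Schedules

Consider $k$ priced blocks. A *state* is a tuple $X=(X_1,\dots,X_k)$ of nonempty subsets of $[m]$.

A *move* is either *idle* or a triple $(i,F,j)$, with $i\in[k]$ and $F,j$ as above. The triple *covers* $X$ if $F\subseteq X_i$. The *partner* of a covered state is obtained by toggling the membership of $j$ in $X_i$, and is also covered. An idle move covers nothing.

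A *schedule* has $T$ steps, with one move for each step, together with sets of states $R_0,\dots,R_T$. The members of $R_t$ are called *tokens*. We require that $R_0$ contain all states and that $R_T$ be empty. The number $T$ is written in binary. Circuits compute the move from $t$ and decide whether $X\in R_t$.

A *fault* is a pair $(t,X)$ of one of two kinds:

- **(F1)** Move $t$ does not cover $X$, and $X$ belongs to exactly one of $R_{t-1},R_t$.
- **(F2)** Move $t$ covers $X$, and one of $R_{t-1},R_t$ contains exactly one of $X$ and its partner.

A step without faults is *sound*. A sound step preserves the parity of the number of tokens. The number of states is odd, so every schedule has a fault. The next lemma says that an equilibrium must point to one.

**LEMMA 4.** *From a schedule one can build, in polynomial time, a NID with one binary feedback edge that consists of gates and $k$ priced blocks. From any $\varepsilon_m$-equilibrium of this NID, a fault can be computed in polynomial time.*

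*Proof.* Expand step $t$, with move $(i,F,j)$, into six consecutive ticks. Each tick has a price vector for block $i$ and a token set:

| Tick | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Price vector | $0$ | $h^{\rm lo}$ | $h^{\rm hi}$ | $h^{\rm hi}$ | $h^{\rm lo}$ | $0$ |
| Token set | $R_{t-1}$ | $R_{t-1}$ | $R_{t-1}$ | $R_t$ | $R_t$ | $R_t$ |

All other blocks have vector 0. For an idle move all vectors are 0. Pad the number of ticks to a power of two by repeating the last tick.

The NID has four layers.

1. A clock, driven by a signal $z$.
2. The priced blocks. Control signal $s_{a,r}$ of a block evaluates "at the current tick, this block's vector has entry at least $r$ at $a$".
3. For every priced block and action $a$, a *reader* gate with input $p_a$ and threshold $1/(2m)$. By (1), it reads 1 if $a\in H$ and reads 0 if $a\notin H^+$.
4. The signal $z$. It evaluates the predicate "the readers spell a token of the current tick".

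Deleting the one edge by which the clock consults $z$ leaves the graph acyclic.

Take an $\varepsilon_m$-equilibrium. By Lemma 2, choose consecutive ticks $\tau,\tau+1$ that include all completions of the clock. By Lemma 1, every control signal whose bit is the same at both ticks reads that bit. Since $(Q+1)\delta/Q\le2\delta$, each priced block satisfies $|c_a-h_a/Q|\le2\delta$ for some $h$ lying coordinatewise between its vectors at $\tau$ and $\tau+1$.

Let $X$ and $X^+$ be the states formed by the sets $H$ and $H^+$. By Lemma 3, $X^+=X$ unless $\tau,\tau+1$ are ticks 2, 3 or ticks 4, 5 of a non-idle step. If $X^+\ne X$, the move of that step covers $X$, and $X^+$ is its partner. Thus at most one reader is unsettled, and every completion of the readers is $X$ or $X^+$. At most two inputs of layer 4 are unsettled, so Lemma 1 applies to $z$.

The predicate cannot be true on all completions. If it were, $z$ would read 1, and the clock would show only the last tick, which has no tokens. Nor can it be false on all completions. Then $z$ would read 0, and the clock would show only the first tick, where every state is a token. So the predicate is not constant on $\{\tau,\tau+1\}\times\{X,X^+\}$.

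Suppose that $\tau,\tau+1$ are ticks 3, 4 of step $t$. Then $X^+=X$, and $X$ is not covered, by Lemma 3(c) or because the move is idle. Hence $(t,X)$ is a fault of kind (F1).

Any other two consecutive ticks have the same token set. This set must contain exactly one of $X$ and $X^+$. So these states differ, they are partners, and we have a fault of kind (F2). ∎

If the strategy on the feedback edge is fixed arbitrarily, this NID has a pure equilibrium that can be found in one pass. Every gate plays a best response, and in every priced block both agents choose the same cheapest action.

## 6. HARDNESS WITH ONE FEEDBACK EDGE

It remains to write schedules whose faults solve hard problems. We use three sound operations.

**Opening.** For $i=1,\dots,k$ and $a=2,\dots,m$, make the move $(i,\{a\},1)$ and delete all tokens that it covers. Before such a step, whether a covered state is a token does not depend on whether $1\in X_i$. So the step is sound. The opening reduces $R_0$ to the single token $(\{1\},\dots,\{1\})$.

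**Pairing.** Let $Y'$ be obtained from $Y$ by adding a new element $j$ to $Y_i$. The move $(i,Y_i,j)$ can create both tokens $Y,Y'$, or delete both. This is sound provided that no other token $Z$ has $Z_i\supseteq Y_i$.

**Exchange.** Let $X'$ be obtained from a token $X$ by replacing one element of $X_i$ with an element outside $X_i$. Let $U$ be their coordinatewise union. Create the pair $X',U$, and then delete the pair $X,U$. This replaces $X$ by $X'$. It is sound provided that no token $Z\ne X$ has $Z_i\supseteq X_i$ or $Z_i\supseteq X'_i$.

We also use *jumps*, which are idle steps that change the token set. The faults of a jump are exactly the states that it adds or removes.

### 6.1 One Coordination Block

With one large block, a token can name a vertex of an exponentially large graph. If no token contains another, we can act on one of them without disturbing the rest. We create a pair of tokens for each edge and delete a pair at each balanced vertex. Only the ends of paths remain.

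**THEOREM 3.** *Consider NIDs with one binary feedback edge, one $m\times m$ coordination block, and otherwise only binary single-agent blocks, where $m$ is part of the input. Finding a $1/(675m^7)$-equilibrium of such a NID is PPAD-complete.*

*Proof.* We reduce from End-of-Line [18, 4]. Circuits give successors and predecessors in a directed graph on $\{0,1\}^n$, in which all in-degrees and out-degrees are at most one. Vertex $\mathbf 0$ has an outgoing edge and no incoming edge. We must find another vertex whose in-degree and out-degree differ. We may assume that $n$ is even.

Take $k=1$ and $m=2n+4$. Name the actions $(\ell,b)$, for $\ell\in[n]$ and $b\in\{0,1\}$, together with $\iota,o_1,o_2,\sharp$. For a vertex $v$, put

$$\mathrm{in}(v)=\{(\ell,v_\ell):\ell\in[n]\}\cup\{\iota\},\qquad \mathrm{out}(v)=\{(\ell,v_\ell):\ell\in[n]\}\cup\{o_1,o_2\}.$$

Call these sets *names*. No name contains another, and none contains $\sharp$.

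Suppose that all tokens are names, and that neither $\mathrm{out}(u)$ nor $\mathrm{in}(v)$ is a token. The procedure $\mathrm{Link}(u,v)$ adds these two tokens as follows. It first creates the pair $\mathrm{in}(v)$, $\mathrm{in}(v)\cup\{\sharp\}$, which is sound because no token contains $\mathrm{in}(v)$. It then turns $\mathrm{in}(v)\cup\{\sharp\}$ into $\mathrm{out}(u)$, a set of the same size, by at most $n+2$ exchanges. It removes $\sharp$ in the last exchange.

Every position of the moving token either contains $\sharp$ or equals $\mathrm{out}(u)$. No other token contains such a set, so the exchanges are sound. The definition of a fault is symmetric in time. Hence running $\mathrm{Link}(u,v)$ backward soundly deletes the two tokens.

The schedule has four phases.

1. *Produce the single token $\mathrm{in}(\mathbf 0)$.* Run the opening, which leaves one token of size 1. While the token $X$ has size less than $n+1$, choose $x\in X$ and distinct $a,b,c\notin X$, and do the following.
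   - Create the pair $X\cup\{a\}$, $X\cup\{a,b\}$.
   - Exchange $x$ for $c$ in $X\cup\{a,b\}$. This is sound because the other two tokens are smaller.
   - Delete the pair $X$, $X\cup\{a\}$. This is sound because the remaining token lacks $x$.

   Each round increases the size by two. As $n$ is even, the size reaches $n+1$. Exchanges then lead to $\mathrm{in}(\mathbf 0)$.
2. For each vertex $u$ in lexicographic order, if there is an edge $u\to v$, run $\mathrm{Link}(u,v)$. The degree bounds, and the absence of an edge into $\mathbf 0$, ensure that both names are new.
3. For each vertex $v$ in lexicographic order, if both $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are tokens, run $\mathrm{Link}(v,v)$ backward.
4. Jump to the empty set.

Pad with idle steps that change nothing, so that every vertex takes the same number of steps. The index $t$ then determines the phase, the current vertex, and the position within its procedure.

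The schedule is computable by polynomial-size circuits. Phase 1 has polynomial length. In phase 2, while $u$ is being processed, the tokens are:

- $\mathrm{in}(\mathbf 0)$;
- $\mathrm{out}(u')$ and $\mathrm{in}(v')$ for every edge $u'\to v'$ with $u'<u$;
- at most three sets determined by the current procedure.

Membership can be tested with the successor and predecessor circuits. In phase 3, the tokens are those present at the end of phase 2, less the pairs deleted at earlier vertices, with the same kind of adjustment for the current procedure.

All steps before phase 4 are sound. The tokens that survive phase 3 are the names $\mathrm{in}(v)$ of sinks and the names $\mathrm{out}(v)$ of sources other than $\mathbf 0$. So every fault names a solution, and Lemma 4 completes the reduction. ∎

### 6.2 Blocks of Constant Size

A $2\times2$ block holds one bit, namely which café the agents meet at. Raising a price overwrites this bit, but it also disturbs every token that uses that café. We can therefore move a token safely when it is the only one. This matches UEOPL, where evidence of a second line counts as a solution.

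**THEOREM 4.** *Consider NIDs with one binary feedback edge, in which every block is a binary single-agent block or a $2\times2$ coordination block, and every belief is supported on at most 19 blocks. Finding a $10^{-5}$-equilibrium of such a NID is UEOPL-hard.*

*Proof.* We use the grid form of the complete problem for UEOPL [7], as stated in [8, Section 2.3]. Let $N=2^n$. The nodes are pairs $(r,x)$ of a row and a column in $[N]$. Circuits $\mathrm{succ}$ and $\mathrm{pred}$ return a column or $\bot$.

For $r<N$, node $(r,x)$ is *active* if $\mathrm{succ}(r,x)=y\ne\bot$ and $\mathrm{pred}(r+1,y)=x$. It is then an *active predecessor* of $(r+1,y)$. A node in row $N$ is active if its successor is not $\bot$. The solutions are:

- (i) the node $(1,1)$, if it is inactive;
- (ii) an active node in row $N$;
- (iii) an inactive node with an active predecessor;
- (iv) an active node other than $(1,1)$ with no active predecessor;
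- (v) two active nodes in one row.

Take $m=2$ and $k=n$. Identify the columns with the $2^n$ states whose coordinates are all singletons, so that column 1 is $(\{1\},\dots,\{1\})$. Let $A_r$ be the set of active columns in row $r$. For $r<N$ and $0\le c\le N$, put

$$W_{r,c}=\{x\in A_r:x>c\}\ \cup\ \{\mathrm{succ}(r,x):x\in A_r,\ x\le c\}.$$

Membership in this set can be tested with $\mathrm{succ}$ and $\mathrm{pred}$. Note that $W_{r,0}=A_r$.

The schedule sweeps the grid in lexicographic order, as does the reduction of Hollender, Maystre and Risse [13] for crossing curves. Run the opening and jump to $A_1$. Then, for $r=1,\dots,N-1$, process the columns $c=1,\dots,N$ as follows.

- If $c\notin A_r$, do nothing. Here $W_{r,c}=W_{r,c-1}$.
- If $c\in A_r$, let $y=\mathrm{succ}(r,c)$. Jump from $W_{r,c-1}$ to $\{c\}$. Turn $c$ into $y$ by at most $n$ exchanges. Then jump to $W_{r,c}$.

After each row, jump from $W_{r,N}$ to $A_{r+1}$. At the end, jump from $A_N$ to the empty set. With padding as before, the schedule is computable by polynomial-size circuits.

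The exchanges are sound because they act on a lone token. So every fault occurs at a jump, and there are four cases.

1. A fault at the jump from $\{1\}$ to $A_1$ gives a solution of kind (i) or (iv).
2. Consider the two jumps for an active column $c$. We have $c\in W_{r,c-1}$ and $y\in W_{r,c}$, so a fault is some other member of the respective set. That member is either an active column greater than $c$, or the successor of an active column less than $c$. Either way we obtain a solution of kind (v).
3. The set $W_{r,N}$ consists of the columns of row $r+1$ that have an active predecessor. A fault at the jump to $A_{r+1}$ gives a solution of kind (iii) or (iv).
4. A fault at the last jump gives a solution of kind (ii).

Now apply Lemma 4, recalling that $10^{-5}<\varepsilon_2$. For $m=2$ a priced block has $m(Q+1)=18$ control signals, so every belief is supported on at most 19 blocks. ∎

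## 7. CONCLUSION

We have examined how far block-by-block solution of NIDs extends beyond acyclic graphs. It extends to one binary feedback edge when all blocks are competitive. Unless PPAD is tractable, it extends neither to a second such edge nor to a single pure coordination block of unbounded size. Among $2\times2$ blocks, coordination is the only way to fail to be competitive, and admitting pure coordination blocks makes the problem UEOPL-hard at constant accuracy. A small amount of feedback is therefore not, by itself, a reason to expect an efficient algorithm.

One gap remains. For one binary feedback edge and blocks of constant size, we have shown UEOPL-hardness and membership in PPAD, but have not determined the exact complexity. The proof of Theorem 3 relies on moves that single out one token among exponentially many, and our moves in small blocks cannot do this. We do not know whether a different construction can.
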